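\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\weak}{{\rm(IV$^*$)}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title[An arbitrary rule in extensivity]{Symmetric Shannon--Khinchin entropies\\ with an arbitrary rule in extensivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extensivity axiom of Shannon and Khinchin expresses the entropy of the joint law of $(X,Y)$ through the law of $X$ and the entropies of the conditional laws of $Y$. For a functional $\sum_j s(p_j)$ with a $C^2$-density $s$ satisfying $s''<0$, Takatsu proved that the coefficients in this expression can be changed only to powers, which leads to the Tsallis entropy.

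We drop the density and replace the expression with an arbitrary function of the law of $X$ and the conditional entropies. Neither continuity nor monotonicity is imposed on this function. We determine all symmetric functionals that satisfy the resulting axiom together with the other three Shannon--Khinchin axioms (continuity, maximality and expandability). Apart from constants, they are the continuous strictly increasing functions of a R\'enyi entropy of order $q\in(0,\infty]$, and the members of an explicit infinite-dimensional family depending only on the two largest probabilities. If maximality is omitted, a solution is still a strictly monotone function of such a R\'enyi entropy, unless it is constant on all laws whose largest probability is sufficiently small.
\end{abstract}
\maketitle

\section{Introduction and results}
An entropy is usually singled out by its behavior when a system is divided into subsystems. Let
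\[
\cP_n:=\Big\{p\in[0,1]^n \Bigm| \sum_{j=1}^n p_j=1\Big\},\qquad
\cP:=\bigsqcup_{n\in\N}\cP_n,\qquad p^{(n)}:=\Big(\frac1n,\dots,\frac1n\Big)\in\cP_n.
\]
A functional $S:\cP\to\R$ is \emph{symmetric} if $S(p)$ is unchanged by permutations of the entries of $p$. By a \emph{joint law} we mean a matrix $P=(p^i_j)_{1\le i\le m,\,1\le j\le n}\in\cP_{mn}$ whose column sums $p_j:=\sum_i p^i_j$ are positive. Its marginal law is $p=(p_1,\dots,p_n)$ and its conditional laws are $P_j:=(p^1_j/p_j,\dots,p^m_j/p_j)$. The model for our results is the Shannon--Khinchin characterization of the Boltzmann--Gibbs entropy $S_1(p):=-\sum_j p_j\log p_j$.

\begin{theorem}[\cite{Khinchin}]
A symmetric functional $S$ is a nonnegative multiple of $S_1$ if and only if it has the following properties.
\begin{itemize}
\item[{\rm(I)}] {\rm(continuity)} The restriction of $S$ to each $\cP_n$ is continuous.
\item[{\rm(II)}] {\rm(maximality)} This restriction attains its maximum at $p^{(n)}$.
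\item[{\rm(III)}] {\rm(expandability)} Appending a zero entry to $p$ does not change $S(p)$.
\item[{\rm(IV)}] {\rm(extensivity)} $S(P)=S(p)+\sum_{j=1}^n p_jS(P_j)$ for every joint law $P$.
\end{itemize}
\end{theorem}

One way to relax (IV) is to require
\begin{equation}\label{f}
S(P)=S(p)+\sum_{j=1}^n f(p_j)S(P_j)
\end{equation}
for some $f:(0,1]\to\R$. For $f(r)=r^q$ with $q>0$ and $q\ne1$, this holds for the Tsallis entropy $S_q(p):=(1-\sum_jp_j^q)/(q-1)$, and it underlies the characterizations in \cite{Suyari,JK}. Takatsu \cite[Theorem 1.2]{Takatsu} treated an unknown $f$. She assumed that $S$ has a density, that is, $S(p)=\sum_js(p_j)$, with $s\in C([0,1])\cap C^2((0,1])$ and $s''<0$. She proved that \eqref{f} then forces $f(r)=r^q$ for some $q>0$, and that $S$ is $S_q$ up to constants.

The other generalizations known to us restrict either the form of $S$ or the rule that replaces (IV). The rule is prescribed in \cite{Abe}, and is built from a quasi-arithmetic mean in \cite{IS}. Enciso and Tempesta \cite{ET} and Bom and Bessa \cite{BB} allow an unknown rule and impose it only on independent systems, but they require $S$ to have a density, up to a change of scale. Without a density, Shorrocks \cite{Shorrocks} classified decomposable inequality indices whose aggregation rule is continuous and strictly increasing in the indices of the subgroups. A similar hypothesis appears in the work of Lazarev \cite{Lazarev} on entropies relative to a reference measure. The result closest to ours is Leinster's characterization of the Hill numbers \cite{Leinster}, recalled as Theorem~\ref{leinster} below. It assumes that the rule is nondecreasing in the conditional entropies, and that splitting every state into $n$ equal parts adds exactly $\log n$ to the entropy.

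In this paper we assume no density, and we assume nothing about the rule except that it exists.
\begin{itemize}
\item[\weak] For all $m,n\in\N$, there is a function $\Phi_{m,n}$ such that
\[
S(P)=\Phi_{m,n}\big(p;S(P_1),\dots,S(P_n)\big)\quad\text{for every joint law }P\in\cP_{mn}.
\]
\end{itemize}
This property is called modularity in \cite{Leinster}. It is enjoyed by the R\'enyi entropies
\[
R_q(p):=\frac1{1-q}\log\sum_{j:\,p_j>0}p_j^q\quad(q\ne1,\infty),\qquad R_1:=S_1,\qquad R_\infty(p):=-\log p_{[1]},
\]
where $p_{[1]}\ge p_{[2]}\ge\cdots$ are the entries of $p$ in nonincreasing order, followed by zeros. For $q\in(0,\infty)$, $R_q$ is a strictly increasing function of $S_q$.

There is a second family of solutions. We call a pair of $c\in(0,1)$ and $\phi\in C([0,1])$ \emph{admissible} if
\begin{equation}\label{a1}
\frac{\phi(r)}{1+r}\ge\frac{\phi(1)}2\ge c\quad\text{for }r\in[0,1],
\end{equation}
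and there exists $\mu\in[1,2]$ such that
\begin{equation}\label{a2}
\max\{1,\phi(r)\}\le\min\Big\{c(1+\mu r),\frac{1+r}{\mu}\Big\}\quad\text{whenever }\phi(r)\ne1.
\end{equation}
Our main result lists all symmetric solutions.

\begin{theorem}\label{main}
A nonconstant symmetric functional $S$ satisfies {\rm(I)}, {\rm(II)}, {\rm(III)} and \weak{} if and only if it has one of the following forms.
\begin{itemize}
\item[{\rm(A)}] $S=g\circ R_q$, where $q\in(0,\infty]$ and $g:[0,\infty)\to\R$ is continuous and strictly increasing.
\item[{\rm(B)}] $S(p)=g\big(\max\{c,\ p_{[1]}\,\phi(p_{[2]}/p_{[1]})\}\big)$, where $(c,\phi)$ is admissible and $g:[c,1]\to\R$ is continuous and strictly decreasing.
\end{itemize}
\end{theorem}

The functionals in (B) do not distinguish $p^{(n)}$ from $p^{(n+1)}$ for large $n$. Once such behavior is excluded, maximality is not needed to reach the R\'enyi entropies.

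\begin{theorem}\label{dich}
Let $S$ be a symmetric functional satisfying {\rm(I)}, {\rm(III)} and \weak. Then exactly one of the following holds.
\begin{itemize}
\item[{\rm(A$'$)}] $S=g\circ R_q$, where $q\in(0,\infty]$ and $g:[0,\infty)\to\R$ is continuous and strictly monotone.
\item[{\rm(B$'$)}] $S$ is constant on $\{p\in\cP\mid p_{[1]}\le\delta\}$ for some $\delta>0$.
\end{itemize}
\end{theorem}

Returning to the coefficients in \eqref{f}, we can now let the $j$th term be any function of the whole marginal law and of the $j$th conditional entropy.

\begin{corollary}\label{coef}
Let $S$ be a symmetric functional satisfying {\rm(I)} and {\rm(III)}, such that the sequence $(S(p^{(n)}))_{n}$ is not eventually constant. Suppose that there are functions $F_1,F_2,\dots$ with
\[
S(P)=\sum_{j=1}^nF_j\big(p,S(P_j)\big)\quad\text{for every joint law }P.
\]
Then $S=\alpha S_q+\beta$ for some $q\in(0,\infty)$, $\alpha\ne0$ and $\beta\in\R$. Moreover, for every $p\in\cP_n$ with positive entries and $j\le n$, the quantity $F_j(p,v)-p_j^qv$ is independent of $v\in S(\cP)$.
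\end{corollary}

\begin{remark}
(1) Corollary~\ref{coef} contains \cite[Theorem 1.2]{Takatsu}. Indeed, let $S$ satisfy \eqref{f} and have a strictly concave density $s\in C([0,1])$. The functional $\widetilde S$ with density $s-s(0)$ satisfies (I) and (III), and $\widetilde S(p^{(n)})$ is strictly increasing in $n$. The difference $\widetilde S(P)-\sum_jf(p_j)\widetilde S(P_j)$ depends only on $p$ and $m$, and by (III) it does not depend on $m$. Hence $f(r)=r^q$ and $\widetilde S=\alpha S_q+\beta$ with $\alpha>0$. Now \eqref{f} with $n=1$ gives $s(1)=0$. With $n=2$ and $P_1=P_2=(1,0)$ it gives $2s(0)=(p_1^q+p_2^q)s(0)$. Thus $s(0)=0$ and $S=\widetilde S$.

(2) The family (B) is infinite-dimensional even for fixed $c$ and $g$. Take $c=1/2$, $\mu=5/3$ and $\phi_0(r):=\max\{1,3(1+r)/5\}$. Every continuous $\phi$ with $1\le\phi\le\phi_0$ and $\phi(1)=1$ gives an admissible pair. So does $\phi_0$, which yields the concave solution
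\[
S(p)=-\max\Big\{\frac12,\ p_{[1]},\ \frac35\big(p_{[1]}+p_{[2]}\big)\Big\}.
\]

(3) Theorem~\ref{dich} fails without (I), as $R_0$ shows. It also fails without symmetry: if joint laws are read column by column, then $S(p)=-\max_j(p_j-\sum_{i<j}p_i)$ satisfies (I), (III) and \weak, and $S(p^{(n)})=-1/n$. Finally, $R_2+R_3$ shows that it is not enough to impose \weak{} on independent systems.

(4) The results of \cite{ET,BB} use only independent systems, that of \cite{Shorrocks} does not assume expandability, and that of \cite{Leinster} assumes continuity only at laws with positive entries. Our theorems do not supersede them in these respects. The main point of the proof of Theorem~\ref{dich} is that, outside the case (B$'$), an additive scale, the monotonicity of the rule and the increment $\log n$ can all be derived from \weak.
\end{remark}

In the next section, we first turn the range of $S$ into a topological monoid (Proposition~\ref{monoid}) and treat separately the cases where it has a zero and where it has none. We then prove Theorem~\ref{dich}, Theorem~\ref{main} and Corollary~\ref{coef}, in this order.

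\section{Proofs}
A \emph{list} is a finite sequence $x$ of nonnegative numbers. We identify lists that differ only by their order or by zero entries. We write $|x|$ for the sum of the entries, $x\oplus y$ for the concatenation, and $x\otimes y$ for the list of all products $x_iy_j$. We shall use two known theorems.

\begin{theorem}[Acz\'el \cite{Aczel}; see also \cite{CP}]\label{aczel}
Let $*$ be a continuous, associative and cancellative operation on a nondegenerate interval $V$. Then there is a continuous strictly monotone $\chi:V\to\R$ with $\chi(a*b)=\chi(a)+\chi(b)$.
\end{theorem}

\begin{theorem}[{Leinster \cite[Theorem 7.4.3]{Leinster}, stated there for $\exp H$}]\label{leinster}
Let $H$ be a symmetric functional satisfying {\rm(III)}, continuous on $\cP_n\cap(0,1]^n$ for each $n$, with $H((1))=0$ and $H(p^{(n)}\otimes p)=\log n+H(p)$ for all $n$ and $p$. Assume that $H(P)\le H(P')$ whenever joint laws $P,P'$ have the same marginal law and $H(P_j)\le H(P'_j)$ for all $j$. Then $H=R_q$ for some $q\in[-\infty,\infty]$, where $R_{-\infty}(p):=-\log\min\{p_j\mid p_j>0\}$.
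\end{theorem}

Let $S$ be symmetric and satisfy (III). Set $S(x):=S(x/|x|)$ when $|x|>0$. We write $x\sim x'$ if $|x|=|x'|=0$, or if $|x|=|x'|>0$ and $S(x)=S(x')$. This relation is invariant under scaling. The property \weak{} is equivalent to
\begin{equation}\label{sub}
x\sim x'\quad\Longrightarrow\quad x\oplus y\sim x'\oplus y\quad\text{for every list }y.
\end{equation}
Indeed, after padding with zeros, \eqref{sub} is the case $n=2$ of \weak. Conversely, \eqref{sub} allows us to replace the columns of a joint law with equivalent ones, one at a time. By induction, it suffices to check \eqref{sub} when $y$ has a single entry.

From here to the end of Lemma~\ref{additive}, $S$ is a nonconstant symmetric functional satisfying (I), (III) and \weak. We put $V:=S(\cP)$ and $e:=S((1))$.

\begin{proposition}\label{monoid}
The set $V$ is an interval, and the formulas
\[
S(p)*S(p'):=S(p\otimes p'),\qquad S(p)\circ_tS(p'):=S\big(tp\oplus(1-t)p'\big)
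\]
define continuous maps $V^2\to V$ and $[0,1]\times V^2\to V$. The pair $(V,*)$ is a commutative monoid with identity $e$. Moreover, $a\circ_1b=a$, $a\circ_tb=b\circ_{1-t}a$ and
\begin{align}
d*(a\circ_tb)&=(d*a)\circ_t(d*b),\label{dist}\\
(a\circ_sb)\circ_t(a'\circ_sb')&=(a\circ_ta')\circ_s(b\circ_tb').\label{med}
\end{align}
\end{proposition}
\begin{proof}
The operations are well defined by \eqref{sub}, since $p\otimes p'=\bigoplus_jp_jp'=\bigoplus_ip'_ip$. The algebraic identities already hold for lists. The set $V$ is the increasing union of the compact intervals $S(\cP_n)$. Hence it is an interval, and each of its compact subsets lies in some $S(\cP_n)$. Given a convergent sequence in $V$, we can therefore choose preimages in a single $\cP_n$, and every subsequence of these has a convergent subsequence. Together with (I), this proves the continuity (compare \cite[Lemma IV.1]{BB}).
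\end{proof}

An \emph{ideal} is a nonempty set $J\subset V$ with $V*J\subset J$. Every ideal is an interval, because for $a,b\in J$ the intervals $a*V\ni a$ and $b*V\ni b$ lie in $J$ and share the point $a*b$. Closures in $V$ and finite intersections of ideals are ideals. A \emph{zero} is an element $\theta\in V$ with $\theta*V=\{\theta\}$.

Suppose first that $V$ has a zero $\theta=S(z)$, where $z\in\cP_k$ has positive entries. Put $Z(m):=mz$ for real $m\ge0$. Since $Z(m)\oplus Z(m')=(m,m')\otimes z$, we have $Z(m)\oplus Z(m')\sim Z(m+m')$. Define
\[
\sigma(s):=e\circ_s\theta=S\big((s)\oplus Z(1-s)\big)\quad(s\in[0,1]),\qquad c:=\max\{s\mid\sigma(s)=\theta\}.
\]
Here $\sigma(0)=\theta$ and $\sigma(1)=e$. Since $S$ is nonconstant, $e\ne\theta$ and $c<1$. From \eqref{dist} we obtain
\[
\sigma(s)*a=a\circ_s\theta,\qquad\text{and hence}\qquad\sigma(s)*\sigma(t)=\sigma(st).
\]
In particular $\sigma=\theta$ on $[0,c]$. If $s<t$ and $\sigma(s)=\sigma(t)$, then $\sigma(t)=\sigma(t)*\sigma((s/t)^n)\to\theta$ as $n\to\infty$, so that $t\le c$. Thus $\sigma$ is injective on $[c,1]$.

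\begin{lemma}\label{zero}
If $V$ has a zero $\theta$, then $c>0$, and there is $\delta>0$ such that $S(p)=\theta$ whenever $p_{[1]}\le\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Assume that $c=0$, and set $G(\lambda):=S(\lambda\oplus Z(k-|\lambda|))$ for $\lambda\in[0,1]^k$. We claim that $G$ is injective in its first variable. Let $G(\lambda)=G(\lambda')$, where $\lambda_i=\lambda_i'$ for $i\ge2$. For each $i\ge2$, adjoin to both lists the list $(\lambda_i/z_1)(z_2,\dots,z_k)$, which completes the entry $\lambda_i$ to $Z(\lambda_i/z_1)$. If $M$ is the resulting total mass, then \eqref{sub} gives $\sigma(\lambda_1/M)=\sigma(\lambda_1'/M)$. Hence $\lambda_1=\lambda_1'$.

Thus $G$ is strictly monotone in its first variable. The direction is the sign of the nowhere vanishing continuous function $G(1,\cdot)-G(0,\cdot)$, so it does not depend on the other variables. By symmetry, $G$ is strictly monotone in the same direction in all variables. This contradicts $G(0)=\theta=G(z)$. Therefore $c>0$.

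It follows that $(v)\oplus Z(m)\sim Z(m+v)$ for $0\le v\le cm$. By induction,
\begin{equation}\label{absorb}
x\oplus Z(m)\sim Z(m+|x|)\quad\text{if all entries of $x$ are at most }cm.
\end{equation}

\emph{Step 2.} We find $s\in(0,1)$ such that
\begin{equation}\label{ann}
\{a\in V\mid\sigma(s)*a=\theta\}\subset\sigma(s)*V.
\end{equation}
Choose $a_-\le\theta\le a_+$ in $V$, with $a_-<\theta$ unless $\theta=\min V$, and $a_+>\theta$ unless $\theta=\max V$. For $s$ close to $1$, the points $b_\pm:=\sigma(s)*a_\pm$ have the same properties, and $\sigma(s)*b_\pm\ne\theta$ whenever $b_\pm\ne\theta$. The left-hand side of \eqref{ann} is an ideal, hence an interval, and it contains $\theta$. It therefore lies in $[b_-,b_+]$, which is contained in the ideal $\sigma(s)*V$.

\emph{Step 3.} Let $p_{[1]}\le\delta:=c(1-s)/3$. Since $\delta<1/3$, we can write $p=x\oplus y$ with $|x|,|y|\ge1/3$. Put $m:=(1-s)|x|$. All entries of $p$ are at most $\min\{cm,c|y|\}$. Applying \eqref{absorb} to $sx$ gives $\sigma(s)*S(x)=\theta$. By \eqref{ann}, $S(x)=a\circ_s\theta$ for some $a\in V$, that is, $x\sim x'\oplus Z(m)$ for some list $x'$. Using \eqref{absorb} twice more, we conclude that
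\[
p\sim x'\oplus Z(m)\oplus y\sim x'\oplus Z(m)\oplus Z(|y|)\sim x\oplus Z(|y|)\sim Z(1).\qedhere
\]
\end{proof}

In the absence of a zero, we construct an additive scale. Deriving monotonicity from the connectedness of ideals is a classical idea in the theory of semigroups on an interval; see \cite{Faucett,Clifford}.

\begin{lemma}\label{nozero}
If $V$ has no zero, then there is a continuous $\pi:V\to\R$ such that $H:=\pi\circ S$ is nonconstant, satisfies \weak, and obeys $H(p\otimes p')=H(p)+H(p')$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Suppose that there is a compact ideal. The intersection $J$ of all compact ideals is then a compact ideal, and its minimality gives $a*J=J$ for all $a\in V$. Hence the commutative semigroup $J$ is a group, whose translations act transitively on $J$ by homeomorphisms. A compact interval with this property is a point, and this point is a zero, contrary to the assumption.

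If one ideal had an upper bound in $V$ and another had a lower bound in $V$, then the closure of their intersection would be a compact ideal. Replacing $S$ with $-S$ if necessary, we may thus assume that no ideal has an upper bound in $V$. Then $V$ has no maximum, and an ideal containing $a$ contains $V\cap[a,\infty)$. In particular,
\begin{equation}\label{div}
b\in a*V\quad\text{whenever }a\le b.
\end{equation}

\emph{Step 2.} We show that, if $u\in V$ is not invertible, then
\begin{equation}\label{mono}
u\le u*a\le u*b\quad\text{whenever }a\le b.
\end{equation}
The ideal $u*V$ does not contain $e$, so it lies above $e$, and $\alpha:=\inf(u*V)$ belongs to $V$. Its closure $J=V\cap[\alpha,\infty)$ is an ideal, and $J=\alpha*V$ by \eqref{div}. Suppose that $\alpha<u$, and write $u=\alpha*d$. Then $d*J=u*V$ is dense in $J$. By continuity, the ideal $d*d*J=d*u*V$ is also dense in $J$. It therefore contains a point below $u$, and hence $u$ itself. Write $u=d*d'*u$. Multiplication by $d*d'$ is the identity on $u*V$, and so on $J$. Consequently, multiplication by $d$ is a homeomorphism of $J$. It maps the endpoint $\alpha$ to the interior point $u$, which is impossible.

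Thus $\alpha=u$, which is the first inequality in \eqref{mono}. The second follows from \eqref{div} and the first inequality, applied to the noninvertible element $u*a$.

\emph{Step 3.} We find $w\in V$ such that, for all $u,a,b\in V$,
\begin{equation}\label{canc}
u*a=u*b\quad\Longrightarrow\quad w*a=w*b.
\end{equation}
If all elements are invertible, take $w=e$. Otherwise fix a noninvertible $u_0$ and set
\[
K:=\{d\in V\mid u*d=u\text{ for some }u\in V\}.
\]
This set contains $e$ and is closed under $*$. The element $u$ in its definition can be taken noninvertible, by multiplying it by $u_0$.

Suppose that some $d\in K$ satisfies $d\ge\max S(\cP_2)$, and take such a $u$. Then \eqref{mono} gives $u\le u*(e\circ_te)\le u*d=u$, so $u\circ_tu=u$ for all $t$ by \eqref{dist}. Every element of $S(\cP_{n+1})$ has the form $a\circ_te$ with $a\in S(\cP_n)$, and $u*(a\circ_te)=(u*a)\circ_tu$. By induction on $n$, $u$ is a zero, a contradiction.

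Hence $d_0:=\sup K$ belongs to $V$, and $d_0*d\le d_0$ for $d\in K$ by continuity. For $w:=u_0*d_0$ and $d\in K$, \eqref{mono} yields
\[
w\le w*d=u_0*(d_0*d)\le u_0*d_0=w.
\]
Now let $u*a=u*b$ with $a\le b$, and write $b=a*d$. Then $(u*a)*d=u*a$, so $d\in K$ and $w*b=w*d*a=w*a$. This proves \eqref{canc}.

\emph{Step 4.} The symmetric functional $S'(p):=w*S(p)$ satisfies (I) and (III), and it is nonconstant because $w$ is not a zero. It satisfies \eqref{sub}, since $S'(tp\oplus(1-t)p')=S'(p)\circ_tS'(p')$ by \eqref{dist}. The monoid that Proposition~\ref{monoid} associates with $S'$ is cancellative by \eqref{canc}. Let $\chi$ be given by Theorem~\ref{aczel} for this monoid. Then $\pi(a):=\chi(w*a)$ has the required properties.
\end{proof}

The next lemma supplies the hypotheses of Theorem~\ref{leinster}. Its first step is modeled on the convexity of congruence classes in a semifield. Its second step adapts the proof of Ostrowski's theorem on absolute values, and the counting of entries of tensor powers used in \cite{AN}.

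\begin{lemma}\label{additive}
If $S(p\otimes p')=S(p)+S(p')$ for all $p,p'\in\cP$, then $S=\kappa R_q$ for some $\kappa\ne0$ and $q\in(0,\infty]$.
\end{lemma}
\begin{proof}
The nondegenerate interval $V$ contains $e=0$ and is closed under addition, so after a change of sign we may assume that $[0,\infty)\subset V$. Now \eqref{dist} reads $(a+d)\circ_t(b+d)=(a\circ_tb)+d$. This identity extends $\circ_t$ uniquely to $\R^2$, preserving the continuity and the identities in Proposition~\ref{monoid}. Put $\psi_t(a):=a\circ_t0$ and $\eta(t):=0\circ_t0$, so that
\[
a\circ_tb=b+\psi_t(a-b),\qquad a\circ_ta=a+\eta(t).
\]

\emph{Step 1.} We prove that $a\circ_tb$ is nondecreasing in $a$ and $b$. Suppose that $\psi_t(a)=\psi_t(b)=v$. The path $a_s:=(a\circ_sb)-\eta(s)$ joins $b$ to $a$, and \eqref{med} gives
\[
\psi_t(a_s)+\eta(s)=(a\circ_sb)\circ_t(0\circ_s0)=v\circ_sv=v+\eta(s).
\]
Thus the continuous function $\psi_t$ has connected level sets, and so it is monotone.

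Suppose that $\psi_t$ is constant for some $t\in(0,1)$, and put $r:=t/(1-t)$. Then $S(x\oplus y)=S(y)+\eta(t)$ whenever $|x|=r|y|>0$. Hence
\[
S(p\oplus x^0\oplus\dots\oplus x^k)=S(p)+(k+1)\eta(t)
\]
for $p\in\cP$ and any lists $x^i$ with $|x^i|=r(1+r)^i$. Fix $k$ with $|x^k|\ge1$, and let $x^k$ consist of an arbitrary $p'\in\cP$ and one further entry. Exchanging $p$ and $p'$ does not change the left-hand side. Thus $S$ is constant, a contradiction.

The sets of $t\in(0,1]$ for which $\psi_t$ is nondecreasing, respectively nonincreasing, are therefore disjoint. They are closed in $(0,1]$ and cover it. Since $\psi_1$ is the identity, every $\psi_t$ is nondecreasing. Monotonicity in $b$ follows from $a\circ_tb=b\circ_{1-t}a$.

\emph{Step 2.} Let $C:=\max_t|\eta(t)|$, and let $h$ be either $S$ or $-S$. By Step 1, we have $h(x\oplus y)\le\max\{h(x),h(y)\}+C$ for lists of positive mass. Merging lists in pairs, we get
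\begin{equation}\label{tree}
h(x^1\oplus\dots\oplus x^k)\le\max_ih(x^i)+C\lceil\log_2k\rceil.
\end{equation}
The function $\ell(n):=h(p^{(n)})$ satisfies $\ell(mn)=\ell(m)+\ell(n)$. Write $\ell^+:=\max\{\ell,0\}$. For integers $m,n\ge2$, expand $n^k=\sum_{i=0}^Ln_im^i$ in base $m$, where $L=\lfloor k\log n/\log m\rfloor$. Splitting a list of $n^k$ ones accordingly, we deduce from \eqref{tree} that
\[
k\ell(n)\le\max_{1\le j<m}\ell(j)+L\ell^+(m)+C\lceil\log_2(L+1)\rceil.
\]
Letting $k\to\infty$ gives $\ell^+(n)/\log n\le\ell^+(m)/\log m$, and equality holds by symmetry. Using both choices of $h$, we obtain $S(p^{(n)})=\kappa\log n$ for some $\kappa\in\R$.

For $p\in\cP_n$, the list $p^{\otimes k}$ is a concatenation of at most $(k+1)^n$ lists, each with equal positive entries. If $\kappa=0$, then \eqref{tree} gives $k|S(p)|\le C\lceil n\log_2(k+1)\rceil$ for all $k$, so $S\equiv0$. Hence $\kappa\ne0$.

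\emph{Step 3.} By Steps 1 and 2, Theorem~\ref{leinster} applies to $S/\kappa$. (Its monotonicity hypothesis is unaffected by a change of sign.) Thus $S=\kappa R_q$. If $q\le0$, then $R_q((t,1-t))\ge\log2$ for $t\in(0,1)$ while $R_q((1,0))=0$, which violates (I).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dich}]
The alternatives are exclusive, since (A$'$) gives $S(p^{(n)})=g(\log n)$. If $S$ is constant, then (B$'$) is trivial. If $S$ is nonconstant and $V$ has a zero, then (B$'$) holds by Lemma~\ref{zero}. In the remaining case, apply Lemma~\ref{additive} to the functional $H$ of Lemma~\ref{nozero}. After rescaling $\pi$, we get $R_q=\pi\circ S$ with $q\in(0,\infty]$ and a continuous surjection $\pi:V\to[0,\infty)$. It suffices to show that $\pi$ is injective, for then (A$'$) holds with $g=\pi^{-1}$.

Suppose that $R_q(p)=R_q(p')=v$ and $S(p)<S(p')$. We may assume that $p$ and $p'$ belong to the compact convex set $Q$ of nonincreasing vectors in some $\cP_n$. For $r\in Q$, consider the polygonal path from $(1,0,\dots,0)$ through $r$ to $p^{(n)}$, omitting a segment if it is degenerate. Along this path the partial sums of the entries do not increase, and the first entry strictly decreases. Hence $R_q$ increases strictly from $0$ to $\log n$; for $q<\infty$ this is the strict Schur concavity of $R_q$. Let $\Gamma(r)$ be the unique point of the path where $R_q=v$.

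The map $\Gamma:Q\to Q$ has a closed graph, so it is continuous, and it fixes $p$ and $p'$. The interval $S(\Gamma(Q))$ thus contains $[S(p),S(p')]$, and $\pi=v$ on it. Therefore $R_q$ is constant on the nonempty open subset $\{r\mid S(p)<S(r)<S(p')\}$ of $\cP_n$. This is impossible, because $R_q$ increases strictly along every nondegenerate segment ending at $p^{(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: necessity]
If $V$ has no zero, then (A$'$) holds by the preceding proof, and (II) gives $g(0)\le g(\log2)$. This is the case (A). We assume that $V$ has a zero $\theta$ and derive (B), using $Z$, $\sigma$ and $c\in(0,1)$ as above.

\emph{Step 1.} By Lemma~\ref{zero}, $S(p^{(n)})=\theta$ for large $n$, so $\theta=\max V$ by (II) and (III). If some $a\in V$ were smaller than $e$, the intermediate value theorem would give $s<1$ with $\sigma(s)*a=e$. Taking the $n$th power with $s^n\le c$ would give $\theta=e$. Hence $V=[e,\theta]$, and $g:=\sigma|_{[c,1]}$ is a decreasing homeomorphism onto $V$.

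Define $N(x):=|x|\,g^{-1}(S(x))$, with $N(x):=0$ if $|x|=0$. Then $N$ is continuous on lists of fixed length, homogeneous of degree one, and $c|x|\le N(x)\le|x|$. By the definition of $\sigma$ and \eqref{sub},
\begin{equation}\label{N}
x\sim(N(x))\oplus Z(|x|-N(x)),\qquad N(x\oplus Z(m))=\max\{N(x),c(|x|+m)\}.
\end{equation}
For $|x|\le1$, put $\br{x}:=N(x\oplus Z(1-|x|))=\max\{c,N(x)\}$. Then
\begin{equation}\label{merge}
\br{x\oplus y}=\br{(N(x))\oplus y}\quad\text{if }|x|+|y|\le1.
\end{equation}
For the rest of the proof of Theorem~\ref{main}, the letters $a,b,d$ denote nonnegative numbers. We write $\br{a,b}$ for $\br{(a,b)}$, and so on.

Set $\phi(r):=N((1,r))$ for $r\in[0,1]$. This function is continuous, and \eqref{a1} follows from (II) with $n=2$ and from $N(x)\ge c|x|$. Adjoining the entry $1$ to both sides of $(r)\oplus Z(r/c-r)\sim Z(r/c)$, we obtain
\[
\max\{\phi(r),c+r\}=\max\{1,c+r\}.
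\]
Hence $E:=\{r\in[0,1]\mid\phi(r)\ne1\}$ is contained in $[1-c,1]$. Let $\rho:=\inf E>0$, with $\rho:=1$ if $E$ is empty.

\emph{Step 2.} By a \emph{triple} we mean $(a,b,d)$ with $a\ge b\ge d$ and $a+b+d\le1$. We call it \emph{good} if $\br{a,b,d}=\br{a,b}$. Our aim is to show that all triples are good. If $d\le\rho a$, then $N((a,d))=a$, and the triple is good by \eqref{merge}. This settles the case $E=\emptyset$, so assume that $E\ne\emptyset$. For $r\in E$, define
\[
\alpha_r:=\frac1{\max\{1,\phi(r)\}},\qquad\beta_r:=r\alpha_r,\qquad\mu_r:=\alpha_r+\beta_r\in[1,2].
\]
We use the following observation three times.
\begin{itemize}
\item[($\star$)] Let $r\in E$, $a\ge b$ and $a+\mu_rb\le1$. If $(a,\alpha_rs,\beta_rs)$ is good for all $s\in[0,b]$, then $\br{a,b}=\br{a}=\max\{c,a\}$.
\end{itemize}
Indeed, \eqref{merge} and the assumption give
\[
\br{a,\alpha_r\phi(r)s}=\br{a,\alpha_rs,\beta_rs}=\br{a,\alpha_rs}.
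\]
One of $\alpha_r\phi(r)$ and $\alpha_r$ equals $1$, and the other is some $\gamma\in(0,1)$. Hence $\br{a,b}=\br{a,\gamma^nb}\to\br a$ as $n\to\infty$.

Since $E$ is open in $[0,1]$, we can fix $r_0\in E$ with $r_0<1$. Then $\beta_{r_0}<1$ and $\mu_{r_0}<2$. Choose $r\in E$ with $\beta_{r_0}r\le\rho$. We can apply ($\star$) to $r_0$, $a=1/3$ and $b=r/3$, because $\beta_{r_0}b\le\rho a$. It gives $\max\{c,\phi(r)/3\}=\max\{c,1/3\}$. Since $\phi(r)\ne1$, we conclude that $c\ge1/3$.

\emph{Step 3.} Every triple with $d\le c\rho/3$ is good: either $d\le\rho a$, or $a+b+d<c$ and both brackets equal $c$. Assume that all triples with last entry at most $\tau$ are good, and consider a triple with $d\le2\tau/\mu_{r_0}$. Put
\[
u:=N((a,b)),\qquad a':=\max\{u,d\},\qquad b':=\min\{u,d\}.
\]
We claim that there is $r\in E$ with $\mu_r\le\mu_{r_0}$ and $a'+\mu_rb'\le1$. If $u\le a$, then $a'+2b'\le a+b+d$, and we take $r=r_0$. If $u>a$, then $b/a\in E$ and $\mu_{b/a}=(a+b)/u$. Since $d\le u\le a+b$,
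\[
a'+\mu_{b/a}b'=u+\frac{(a+b)d}{u}\le a+b+d.
\]
In this case we take whichever of $r_0$ and $b/a$ gives the smaller $\mu_r$.

Now $\beta_rb'\le\mu_rd/2\le\tau$, so ($\star$) applies to $r,a',b'$. As $d\le1/3\le c$,
\[
\br{a,b,d}=\br{a',b'}=\max\{c,u,d\}=\max\{c,u\}=\br{a,b}.
\]
Since $2/\mu_{r_0}>1$, finitely many repetitions show that all triples are good.

\emph{Step 4.} If $E=\emptyset$, then \eqref{a2} is vacuous. Otherwise put $\mu:=\inf_{r\in E}\mu_r\in[1,2]$. For $r\in E$ we have $\max\{1,\phi(r)\}=(1+r)/\mu_r\le(1+r)/\mu$. Given also $r'\in E$, apply ($\star$) to $r'$, $a=1/(1+\mu_{r'}r)$ and $b=ra$. This gives $\max\{c,a\phi(r)\}=\max\{c,a\}$. Since $\phi(r)\ne1$, both $a$ and $a\phi(r)$ are at most $c$, that is,
\[
\max\{1,\phi(r)\}\le c(1+\mu_{r'}r).
\]
Taking the infimum over $r'$ proves \eqref{a2}.

Finally, goodness of the triples with $a+b+d=1$ and scaling show that $(a,b,d)\sim(a,b)\oplus Z(d)$ whenever $a\ge b\ge d$. Applying this to $p_{[3]},p_{[4]},\dots$ in turn, we get
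\[
p\sim(p_{[1]},p_{[2]})\oplus Z(1-p_{[1]}-p_{[2]}).
\]
By \eqref{N}, $N(p)=\max\{c,p_{[1]}\phi(p_{[2]}/p_{[1]})\}$. Thus $S=g\circ N$ has the form (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: sufficiency]
In the case (A), the properties (I)--(III) are standard. The property \weak{} follows from \eqref{f} for $S_q$ if $q<\infty$, and from $R_\infty(P)=\min_j(R_\infty(P_j)-\log p_j)$ if $q=\infty$.

In the case (B), define a symmetric function $F$ on $[0,\infty)^2$ by $F(0,0):=0$ and $F(a,b):=a\phi(b/a)$ for $a\ge b$, $a>0$. Put
\[
N(x):=\max\{c|x|,F(x_{[1]},x_{[2]})\}.
\]
By \eqref{a2}, $\phi(r)\le1+r$, so $N$ maps $\cP$ into $[c,1]$. The symmetric functional $S=g\circ N$ on $\cP$ satisfies (I) and (III). If $\phi\equiv1$, then $N(x)=\max\{c|x|,x_{[1]}\}$, and (II) and \eqref{sub} are immediate. Assume that $\phi\not\equiv1$. At a point where $\phi(r)\ne1$, \eqref{a1} and \eqref{a2} give
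\[
c\mu\le1,\qquad 3c\ge1.
\]
Consequently $\phi(1)\le\max\{1,3c\}=3c$, so $N(p^{(n)})=c$ for $n\ge3$. This proves (II) for $n\ge3$, and the case $n=2$ is \eqref{a1}.

To prove \eqref{sub}, let $x$ be a list and $t\ge0$. Set $a:=x_{[1]}$, $b:=x_{[2]}$, $v:=N(x)$ and $T:=c(|x|+t)$. It suffices to show that
\begin{equation}\label{goal}
\max\{T,F(a,\max\{b,t\})\}=\max\{T,F(v,t)\},
\end{equation}
since the left-hand side is $N(x\oplus(t))$ and the right-hand side depends only on $|x|$, $N(x)$ and $t$. We first note that, for $\xi,\zeta\ge0$,
\begin{equation}\label{key}
\max\{T,F(\xi,\zeta)\}=\max\{T,\xi,\zeta\}\quad\text{if }T\ge c(\mu\xi+\zeta).
\end{equation}
Indeed, if $F(\xi,\zeta)\ne\max\{\xi,\zeta\}$, then by \eqref{a2} both numbers are at most $c(\max\{\xi,\zeta\}+\mu\min\{\xi,\zeta\})\le c(\mu\xi+\zeta)$.

Suppose that $v=F(a,b)=a$. For $t\ge b$, \eqref{goal} is trivial. For $t<b$ we have $T\ge c(a+\mu t)$, and both sides equal $\max\{T,a\}$ by \eqref{key}.

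Otherwise, either $F(a,b)\ne a$ or $F(a,b)=a<v=c|x|$. In the former case, \eqref{a2} gives $\mu\max\{a,F(a,b)\}\le a+b$. Since $c\mu\le1$, in both cases we have $\mu a\le|x|$ and $\mu v\le|x|$. By \eqref{key}, the right-hand side of \eqref{goal} is therefore
\[
\max\{T,v,t\}=\max\{T,F(a,b),t\}.
\]
If $t<b$, then $T\ge3ct\ge t$, and this equals the left-hand side. If $t\ge b$, then $T\ge c(a+\mu b)$ and $T\ge c(\mu a+t)$, so both sides equal $\max\{T,a,t\}$ by \eqref{key}. This completes the proof of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coef}]
The hypotheses imply \weak{} and exclude (B$'$), so $S=g\circ R_q$ as in (A$'$). The assumed identity with $n=2$ gives
\begin{equation}\label{rect}
(a\circ_tb)+(a'\circ_tb')=(a\circ_tb')+(a'\circ_tb)\quad\text{for }a,a',b,b'\in V,\ t\in(0,1).
\end{equation}
If $q=\infty$, then $g(v)\circ_{1/2}g(v')=g(\log2+\min\{v,v'\})$. Taking $a=b=g(0)$ and $a'=b'=g(1)$ in \eqref{rect} yields $g(1+\log2)=g(\log2)$, a contradiction.

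Hence $q<\infty$, and $S=h\circ S_q$ with $h$ continuous and strictly monotone on $S_q(\cP)=[0,\omega)$, where $\omega\in(0,\infty]$. We have
\[
h(v)\circ_th(v')=h\big(S_q((t,1-t))+t^qv+(1-t)^qv'\big).
\]
We finish with a standard second-difference argument (compare \cite[Lemma IV.3]{BB}). Given $y_0\in(0,\omega)$, choose $t<1$ so close to $1$ that $y_0=S_q((t,1-t))+t^qv_0$ with $v_0\in(0,\omega)$. Varying $v$ near $v_0$ and $v'$ near $0$, we deduce from \eqref{rect} that
\[
h(y)+h(y+2\varepsilon)=2h(y+\varepsilon)
\]
for all $y$ near $y_0$ and all small $\varepsilon\ge0$. Being continuous, $h$ is affine near every such $y_0$, and hence on $[0,\omega)$. Thus $S=\alpha S_q+\beta$ with $\alpha\ne0$, and
\[
\sum_{j=1}^nF_j\big(p,S(P_j)\big)=S(P)=S(p)+\sum_{j=1}^np_j^q\big(S(P_j)-\beta\big).
\]
Varying one conditional law $P_j$ at a time proves the last assertion.
\end{proof}

\end{document}
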